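\documentclass[11pt]{article}
\usepackage{latexsym,amsmath}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\def\q{{\bf q}}
\def\CRPS{{\rm CRPS}}

\title{Mixability of the Continuous Ranked Probability Score
by Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the aggregation of probability forecasts in prediction
with expert advice (PEA). V'yugin and Trunov proved that the Continuous Ranked
Probability Score ($\CRPS$) on an interval $[a,b]$ is $\frac{2}{b-a}$-mixable,
and gave a formula for the aggregated distribution function. We prove their
theorem, with the same constant and the same formula, by applying Jensen's
inequality twice: once over the experts and once over the interval. The key
observation is that, after a change of weights, the formula is an ordinary
average of exponentials. The proof uses no discretization and no
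H\"older inequality, and it does not assume that the square loss is mixable.
\end{abstract}

\section{Introduction}

A probabilistic forecast of a quantity $y\in[a,b]$ is a distribution function
$F$ on this interval. Once $y$ is known, the forecast is commonly judged by
the Continuous Ranked Probability Score
\begin{equation}\label{crps}
\CRPS(F,y)=\int_a^b (F(u)-H(u-y))^2\,du,
\end{equation}
where $H$ is the indicator function of $[0,\infty)$
(\citet{MaW76}, \citet{GnR07}).

Suppose that $N$ experts issue such forecasts online, and a learner has to
merge them. The main theorem of \citet[Theorem~2]{VyT21} (see also
\citet{VyT19}) states that $\CRPS$ is $\frac{2}{b-a}$-mixable and specifies
the learner's forecast. As a consequence, the aggregating algorithm (AA) of
\citet{Vov90,Vov98} has regret at most $\frac{b-a}{2}\ln N$, however long the
game lasts.

The original proof replaces distribution functions by step functions, applies
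the result of \citet{ABDK19} on vector-valued forecasts (which rests on the
generalized H\"older inequality), estimates two approximation errors, and
passes to the limit. \citet{Dha26} follow the same route for a continuum of
experts. The simplest proof known to us is that of
\citet[Theorem~3.1 and Section~4.2]{KVB21}, who avoid the grid by quoting a
continuous form of H\"older's inequality. All these proofs also import a
separate theorem: the square loss is $2$-mixable, with a certain explicit
aggregation rule. This is where both the constant and the formula come from.

In Section~\ref{main} we give a direct proof that imports neither result.
It consists of rewriting the aggregation rule, computing one second
derivative, and using Jensen's inequality twice. Section~\ref{prelim} fixes
the definitions and recalls how the square loss is usually treated.
Section~\ref{compare} explains which steps of the earlier proofs disappear and
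what we owe to them. The standard derivation of the regret bound is included
in Appendix~\ref{regret}.

\section{Preliminaries}\label{prelim}

\subsection{Online learning and mixability}

Let $\lambda(f,y)$ be the loss of a forecast $f\in\Gamma$ on an outcome
$y\in\Omega$. In round $t$ of the PEA game, the experts $i=1,\dots,N$ announce
forecasts $f_{i,t}$, the learner answers with $f_t$, and then $y_t$ becomes
known. We write $h_t=\lambda(f_t,y_t)$ and $l_{i,t}=\lambda(f_{i,t},y_t)$.
The regret after $T$ rounds is $\max_i\sum_{t=1}^T(h_t-l_{i,t})$.

Following \citet{Vov98}, we call $\lambda$ $\eta$-mixable, where $\eta>0$, if
for all forecasts $f_1,\dots,f_N$ and every probability vector
$\q=(q_1,\dots,q_N)$ some $f\in\Gamma$ satisfies
$\lambda(f,y)\le-\frac1\eta\ln\sum_i q_ie^{-\eta\lambda(f_i,y)}$ for all $y$.
We use this condition in the equivalent form
\begin{equation}\label{mix}
\sum_{i=1}^N q_i\,e^{\eta(\lambda(f,y)-\lambda(f_i,y))}\le1
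\quad\mbox{for all }y\in\Omega .
\end{equation}

\subsection{Square loss function}\label{square}

This subsection serves only for comparison. The classical proof that
$(f-\omega)^2$ is $2$-mixable for $f\in[0,1]$ and $\omega\in\{0,1\}$ has three
stages (\citet{Vov90,Vov01}; see also \citet{HKW98}). First, the parametric
curve
\begin{equation}\label{curve}
x\mapsto\bigl(e^{-2x^2},\,e^{-2(1-x)^2}\bigr),\qquad 0\le x\le1,
\end{equation}
is shown to be concave. Second, one concludes that any mixture of its points
is dominated by a point of the curve, so that a suitable forecast exists.
Third, one checks that the explicit rule produces such a forecast.
Another approach, due to \citet{Vov07}, combines Hoeffding's lemma with a
minimax argument; \citet{CKZV10} relate it to AA.

\section{Aggregation of probability forecasts}\label{main}

From now on $\Omega=[a,b]$ with $a<b$, the loss is (\ref{crps}), and $\Gamma$
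consists of the distribution functions on $[a,b]$, that is, of the
non-decreasing right-continuous functions with $F(a)=0$ and $F(b)=1$.

\begin{theorem}[V'yugin and Trunov]\label{th-main}
Let $F_1,\dots,F_N\in\Gamma$, let $\q$ be a probability vector, and let
$\eta=\frac{2}{b-a}$. Then the function
\begin{equation}\label{rule}
F(u)=\frac12-\frac14\ln
\frac{\sum_{i=1}^N q_ie^{-2F_i(u)^2}}{\sum_{i=1}^N q_ie^{-2(1-F_i(u))^2}}
\end{equation}
belongs to $\Gamma$, and for every $y\in[a,b]$
\begin{equation}\label{goal}
\sum_{i=1}^N q_i\,e^{\eta(\CRPS(F,y)-\CRPS(F_i,y))}\le1 .
\end{equation}
Thus $\CRPS$ is $\frac{2}{b-a}$-mixable.
\end{theorem}
{\it Proof}.
The numerator in (\ref{rule}) is non-increasing in $u$, the denominator is
non-decreasing, and both are positive and right-continuous. Their ratio is
$e^2$ at $a$ and $e^{-2}$ at $b$. Hence $F\in\Gamma$.

Fix $u$, and write $f=F(u)$ and $f_i=F_i(u)$. Let $A$ be the numerator in
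(\ref{rule}), so that the weights $r_i=q_ie^{-2f_i^2}/A$ sum to one.
Since $-2(1-f_i)^2=-2+4f_i-2f_i^2$, the rule (\ref{rule}) says exactly that
\begin{equation}\label{mean}
e^{4f}=\sum_i r_i\,e^{4f_i}.
\end{equation}
The function $\varphi(z)=e^{(\ln z)^2/8}$ sends $e^{4x}$ to $e^{2x^2}$. It is
convex on $(0,\infty)$, because
\[
\varphi'(z)=\frac{\ln z}{4z}\,\varphi(z),\qquad
\varphi''(z)=\Bigl(\frac{\ln z-2}{4z}\Bigr)^2\varphi(z).
\]
Applying $\varphi$ to (\ref{mean}), we get
$e^{2f^2}\le\sum_i r_ie^{2f_i^2}=1/A$ by Jensen's inequality. Therefore, for
$\omega\in\{0,1\}$,
\begin{equation}\label{point}
\sum_i q_i\,e^{2(f-\omega)^2-2(f_i-\omega)^2}
=Ae^{2f^2}\sum_i r_i\,e^{4\omega(f_i-f)}\le1,
\end{equation}
since the last sum equals $1$: trivially for $\omega=0$, and by (\ref{mean})
for $\omega=1$.

Now fix $y$ and put
\[
D_i(u)=2(F(u)-H(u-y))^2-2(F_i(u)-H(u-y))^2 .
\]
Let $E$ denote the average over $u\in[a,b]$. The $i$th exponent in
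(\ref{goal}) is $E[D_i]$, and $\sum_i q_ie^{D_i(u)}\le1$ for every $u$ by
(\ref{point}). Jensen's inequality for the exponential function gives
\[
\sum_i q_i\,e^{E[D_i]}\le E\Bigl[\sum_i q_i\,e^{D_i}\Bigr]\le1 .
\qquad\Box
\]

\subsection{Relation to earlier proofs}\label{compare}

The main simplification is (\ref{mean}). The change of coordinates
$(A,B)\mapsto(e^2B/A,\,1/A)$ takes the curve (\ref{curve}) to the graph of
$\varphi$ over $[1,e^4]$, and the aggregation rule simply reads off the first
new coordinate. So there is no parametric curve to study, no forecast whose
existence has to be shown, and no separate verification of the formula. The
three stages recalled in Section~\ref{square} become one use of Jensen's
inequality.

The second simplification is to move the learner's loss inside the sum, as in
(\ref{mix}), before integrating. The pointwise bound is then the constant $1$,
and it survives averaging. This one line replaces the grid, the vector-valued
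lemma and the limit of \citet{VyT21}, and it replaces the continuous H\"older
inequality of \citet{KVB21}.

The elementary facts behind both steps are classical. The convexity of
$\varphi$ is the concavity of Vovk's curve in other coordinates, and its
tangent line inequality at $e^{4f}$ is the Bernoulli case
$1-f+fe^s\le e^{fs+s^2/8}$ of the lemma of \citet{Hoe63}. Comparing two means
through a convex function is the method of \citet[Chapter~III]{HLP52}.
Normalizing and then using the convexity of the exponential is the textbook
way to prove H\"older's inequality, and sums of the form (\ref{mix}) are the
supermartingales of \citet{Vov07}. Our contribution is the route through
(\ref{mean}) and $\varphi$, which we have not seen elsewhere, and the
resulting short proof of the whole theorem.

The same proof covers the following known extensions of
Theorem~\ref{th-main}.
\begin{enumerate}
\item {\it Weighted scores} (\citet{KVB21}). If $du$ in (\ref{crps}) is
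replaced by a probability measure $\mu$, let $E$ be the expectation under
$\mu$. We obtain (\ref{goal}) with $\eta=2$.
\item {\it Distributions as outcomes} (\citet{KVB21}). For $\omega\in[0,1]$,
the last sum in (\ref{point}) is at most $1$, since it is convex in $\omega$
and equals $1$ at both endpoints. So $H(u-y)$ may be replaced by any
distribution function.
\item {\it Infinitely many experts} (\citet{Dha26}). If $\q$ is a probability
measure and $F_i(u)$ is jointly measurable in $(i,u)$, read the sums as
integrals. Dominated convergence gives the right-continuity of $F$, and
Tonelli's theorem justifies the exchange of integrals in the last line.
\end{enumerate}

\subsection{Aggregation with confidence}\label{conf}

For completeness, we recall how Theorem~\ref{th-main} is used online. Let the
forecast of expert $i$ in round $t$ carry a confidence level
$p_{i,t}\in[0,1]$, with at least one positive level in each round. The
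following strategy is the AA version of Algorithm~3a of \citet{VyT21}. When
all $p_{i,t}=1$, it is their Algorithm~3.

\medskip
{\bf Algorithm 1}
{\small
\medskip\hrule\hrule\medskip

\noindent Set $\eta=\frac{2}{b-a}$ and $w_{1,1}=\dots=w_{N,1}=\frac1N$.

\medskip
\noindent{\bf FOR} $t=1,\dots,T$
\begin{enumerate}
\item Read the forecasts $F_{i,t}$ and the levels $p_{i,t}$.
\item Output the function $F_t$ given by (\ref{rule}) with $F_i=F_{i,t}$ and
$q_i=p_{i,t}w_{i,t}/\sum_j p_{j,t}w_{j,t}$.
\item Read $y_t$, and set $h_t=\CRPS(F_t,y_t)$ and
$l_{i,t}=\CRPS(F_{i,t},y_t)$.
\item Set $w_{i,t+1}=w_{i,t}e^{-\eta(p_{i,t}l_{i,t}+(1-p_{i,t})h_t)}$.
\end{enumerate}
\noindent{\bf ENDFOR}
\medskip\hrule\hrule\medskip
}

\begin{theorem}[V'yugin and Trunov]\label{th-regret}
For every expert $i$ and every $T$, Algorithm~1 guarantees
\[
\sum_{t=1}^T p_{i,t}(h_t-l_{i,t})\le\frac{b-a}{2}\ln N .
\]
In particular, if all $p_{i,t}=1$, its regret is at most
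$\frac{b-a}{2}\ln N$.
\end{theorem}
The proof is given in Appendix~\ref{regret}.

\section{Conclusion}

We have proved the mixability of $\CRPS$, with the learning rate
$\frac{2}{b-a}$ and the aggregation rule of V'yugin and Trunov, from Jensen's
inequality alone. At each point $u$ the rule averages the numbers
$e^{4F_i(u)}$. The convexity of $e^{(\ln z)^2/8}$ turns this identity into the
mixability inequality at $u$, and the convexity of the exponential carries the
inequality over to the integral.

\appendix
\section{Regret analysis}\label{regret}

{\it Proof of Theorem~\ref{th-regret}}.
We use the standard potential argument (\citet{Vov98}, \citet{ChV09}). Put
\[
v_{i,t}=\frac1N\exp\Bigl(\eta\sum_{s<t}p_{i,s}(h_s-l_{i,s})\Bigr)
=w_{i,t}\exp\Bigl(\eta\sum_{s<t}h_s\Bigr).
\]
The weights $q_i$ of round $t$ are proportional to $p_{i,t}v_{i,t}$, so
(\ref{goal}) gives
\[
\sum_i p_{i,t}v_{i,t}\bigl(e^{\eta(h_t-l_{i,t})}-1\bigr)\le0 .
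\]
Since $e^{px}\le1+p(e^x-1)$ for $p\in[0,1]$, it follows that
$\sum_i v_{i,t+1}\le\sum_i v_{i,t}$. Hence
$v_{i,T+1}\le\sum_j v_{j,1}=1$, and it remains to take logarithms. $\Box$

\begin{thebibliography}{99}

\bibitem[Adamskiy et al.(2019)]{ABDK19}
D.~Adamskiy, A.~Bellotti, R.~Dzhamtyrova, Y.~Kalnishkan.
Aggregating algorithm for prediction of packs.
{\it Machine Learning} 108, 2019.

\bibitem[Chernov et al.(2010)]{CKZV10}
A.~Chernov, Y.~Kalnishkan, F.~Zhdanov, V.~Vovk.
Supermartingales in prediction with expert advice.
{\it Theoretical Computer Science} 411, 2010.

\bibitem[Chernov and Vovk(2009)]{ChV09}
A.~Chernov, V.~Vovk. Prediction with expert evaluators' advice.
In {\it Algorithmic Learning Theory}, 2009.

\bibitem[Dhanuka et al.(2026)]{Dha26}
S.~Dhanuka, S.~Iyer, M.~Singh, M.~More, R.~Gupta, D.~Gupta, P.~Mukhopadhyay,
S.~Juneja. AdaWeather: Adaptively mixing probabilistic weather forecasts with
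logarithmic regret. arXiv:2606.02663, 2026.

\bibitem[Gneiting and Raftery(2007)]{GnR07}
T.~Gneiting, A.~E.~Raftery.
Strictly proper scoring rules, prediction, and estimation.
{\it Journal of the American Statistical Association} 102, 2007.

\bibitem[Hardy et al.(1952)]{HLP52}
G.~H.~Hardy, J.~E.~Littlewood, G.~P\'olya.
{\it Inequalities}, 2nd edition. Cambridge University Press, 1952.

\bibitem[Haussler et al.(1998)]{HKW98}
D.~Haussler, J.~Kivinen, M.~K.~Warmuth.
Sequential prediction of individual sequences under general loss functions.
{\it IEEE Transactions on Information Theory} 44, 1998.

\bibitem[Hoeffding(1963)]{Hoe63}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
{\it Journal of the American Statistical Association} 58, 1963.

\bibitem[Korotin et al.(2021)]{KVB21}
A.~Korotin, V.~V'yugin, E.~Burnaev.
Mixability of integral losses: a key to efficient online aggregation of
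functional and probabilistic forecasts.
{\it Pattern Recognition}, 2021. arXiv:1912.07048.

\bibitem[Matheson and Winkler(1976)]{MaW76}
J.~E.~Matheson, R.~L.~Winkler.
Scoring rules for continuous probability distributions.
{\it Management Science} 22, 1976.

\bibitem[Vovk(1990)]{Vov90}
V.~Vovk. Aggregating strategies.
In {\it Computational Learning Theory}, 1990.

\bibitem[Vovk(1998)]{Vov98}
V.~Vovk. A game of prediction with expert advice.
{\it Journal of Computer and System Sciences} 56, 1998.

\bibitem[Vovk(2001)]{Vov01}
V.~Vovk. Competitive on-line statistics.
{\it International Statistical Review} 69, 2001.

\bibitem[Vovk(2007)]{Vov07}
V.~Vovk. Defensive forecasting for optimal prediction with expert advice.
arXiv:0708.1503, 2007.

\bibitem[V'yugin and Trunov(2019)]{VyT19}
V.~V'yugin, V.~Trunov.
Online learning with continuous ranked probability score.
In {\it Conformal and Probabilistic Prediction with Applications}, 2019.
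arXiv:1902.10173.

\bibitem[V'yugin and Trunov(2021)]{VyT21}
V.~V'yugin, V.~Trunov.
Online aggregation of probability forecasts with confidence.
arXiv:2109.14309, 2021.

\end{thebibliography}

\end{document}
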